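# When Is Sampling per Mode as Reliable as Classical Splitting? A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sampling per mode protects the light modes of a switching diffusion during multilevel splitting. With $N$ particles in each mode, its asymptotic variance is at most that of the classical algorithm with $N$ particles in all. We ask whether it is also accurate whenever the classical algorithm is. Consider $n$ levels, a rare event of probability $p$, multinomial resampling, and an error criterion that characterizes relative consistency. We prove that the error with $N'\ge N$ particles per mode is at most a universal constant times $1+n^2/(NN'p)$ times the sum of $n/N$ and the classical error. No mixing or moment assumption is needed, and the number of modes is arbitrary. Hence, when $N/n\to\infty$, consistency is inherited as soon as $\sqrt{NN'}$ is at least of order $n/\sqrt p$. For $n\ge4$ and $p\ge e^{-n}$ this threshold is exact. Below it, there are models with two modes in which the classical algorithm is consistent while sampling per mode returns zero with probability tending to one.

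**Key-words:** rare event simulation, switching diffusion, multilevel splitting, stratification, extinction, non-asymptotic comparison.

## 1 Introduction

Multilevel splitting estimates the probability $p$ that a Markov process reaches a critical set by placing $n$ nested regions on the way to it. In the classical interacting particle system (IPS) version [7, 10], $N$ particles evolve until they either enter the next region or fail, and $N$ new particles are then drawn among the successful ones. For a switching diffusion, this resampling tends to empty the modes of low probability. The sampling per mode algorithm of Krystul [15] prevents this by resampling separately in each mode and keeping track of the weights of the modes. With arbitrary bins in place of modes, the same mechanism is the weighted ensemble method [3, 4, 12].

Krystul, Le Gland and Lezaud [16] proved a law of large numbers and a central limit theorem for sampling per mode. They compare it with the classical algorithm in two places. Their Remark 3.8 implies that the asymptotic variance does not increase if each mode receives the classical number of particles, or if that number is shared in proportion to the weights of the modes. To bound the extinction probability, they also argue that their system outlives a classical one started with the particles of a single mode. Both points suggest that protecting the light modes can do no harm. However, splitting is used with far fewer than $1/p$ particles, and the central limit theorem need not describe that regime. This raises the following question.

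*If the classical algorithm is accurate with $N$ particles, is sampling per mode accurate with $N'\ge N$ particles in every mode?*

We measure the error of an estimate $\hat p$ by

$$
\mathcal E=\mathbb E\left[\frac{(\hat p-p)^2}{p(\hat p+p)}\right].
$$

For nonnegative unbiased estimates, $\mathcal E\to0$ if and only if $\hat p/p\to1$ in probability, which we call consistency. Our main result, Theorem 3.5, gives for every model

$$
\mathcal E_{\text{per mode}}(N')\le240\left(1+\frac{n^2}{NN'p}\right)\left(\mathcal E_{\text{classical}}(N)+\frac{5n}{N}\right).\tag{1.1}
$$

The same bound holds for a proportional allocation of about $N'$ particles in all, and for the classical algorithm with $N'$ particles.

The factor $n^2/(NN'p)$ cannot be removed. Suppose that $N/n\to\infty$, $n\ge4$ and $p\ge e^{-n}$. The answer to our question is yes for all models if $NN'p/n^2$ stays away from zero, and it is no if $NN'p/n^2\to0$ (Corollary 4.4). In particular, take $n=\lceil\log(1/p)\rceil$ and any $N'$ with $n\le N'\ll n/\sqrt p$. Then there are models for which the classical algorithm is consistent for *every* $N\gg\log(1/p)$, while sampling per mode with $N'$ particles per mode dies out with probability tending to one. These models can be made uniformly elliptic.

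Here is the heuristic behind the threshold. Consider a set of trajectories of probability $\alpha$ which cross many levels but never reach the target. Repeated resampling of $N$ particles loses this set if $N\alpha\ll n$. Sampling per mode may preserve it in a light mode, from which it later enters the mode of the useful trajectories. It then displaces them if $N'p/\alpha\ll n$. Some $\alpha$ meets both conditions exactly when $NN'p\ll n^2$.

Earlier comparisons of stratified and unstratified splitting concern variances [3, 4, 16]. Non-asymptotic error bounds for a single particle system are available under mixing or moment assumptions [6, 17]. It is known that the variance of a splitting estimate can be dominated by runs that are never observed [8, 11], and indeed even the exact variance misses the reversal described here (Remark 4.6). For independent importance sampling, the sample size needed for accuracy in probability was studied by Chatterjee and Diaconis [9]. It was characterized exactly by Beh, Flayac, Morio and Simatos [5], whose criterion is monotone in the sample size. We know of no earlier assumption-free comparison of the errors in probability of two interacting systems.

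Our proof uses size-biasing along a distinguished path [18], known for particle systems as conditional sequential Monte Carlo [1]. The upper estimate follows Andrieu, Lee and Vihola [2] and Huggins and Roy [13], who apply Jensen's inequality to the conditional system. The main new step is a converse estimate in terms of the same path functional, with a loss that turns out to be optimal.

Section 2 describes the model and the algorithms. Section 3 proves the comparison. Section 4 shows that it is sharp and returns to the extinction argument of [16]. Section 5 lists some remaining questions.

## 2 Multilevel model and particle approximations

### 2.1 Formulation

Let $Z=(X,\theta)$ be a strong Markov switching diffusion on $\mathbb R^d\times\mathbb M$, where $\mathbb M=\{1,\dots,M\}$. Thus

$$
dX_t=b(X_t,\theta_t)\,dt+\sigma(X_t,\theta_t)\,dB_t,
$$

and $\theta$ jumps from $i$ to $j$ at rate $\lambda_{ij}(X_t)$. Let $D_0\supset\dots\supset D_n$ be closed subsets of $[0,\infty)\times\mathbb R^d$. Let $T_k$ be the hitting time of $D_k$ by $(t,X_t)$, with $T_0=0$. The final time $T$ is deterministic, or is a finite hitting time for $(t,Z_t)$. We assume that $p=\mathbb P(T_n\le T)>0$.

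The entrance states $(T_k,Z_{T_k})\in E_k:=D_k\times\mathbb M$ form a Markov chain, which we send to a cemetery point $\Delta$ when $T_k>T$. Let $\nu_0$ be its initial law and $Q_k$ its sub-Markov kernel from $E_{k-1}$ to $E_k$. Section 3 uses only this structure. Functions are extended by zero at $\Delta$. Put

$$
\nu_k=\nu_0Q_1\cdots Q_k,\qquad u_k=Q_{k+1}\cdots Q_n1,
$$

so that $0\le u_k\le1$, $u_n=1$ and $\nu_k(u_k)=p$. On path space, define

$$
\Gamma_k(dx_0,\dots,dx_k)=\nu_0(dx_0)Q_1(x_0,dx_1)\cdots Q_k(x_{k-1},dx_k),\qquad \pi=\Gamma_n/p.
$$

Then $\pi$ is the law of the entrance states given the rare event. Its marginal on $(x_0,\dots,x_k)$ is $p^{-1}u_k(x_k)\Gamma_k$.

### 2.2 Interacting particle systems

A *scheme* $S$ specifies, for each $k<n$, a fixed finite measurable partition of $E_k$ into cells, and an integer $N_k(C)\ge1$ for each cell $C$. It generates measures $\mu_0,\dots,\mu_n$ as follows.

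**Initialization.** Set $\mu_0=\nu_0$.

**Step $k$ (selection and mutation).** For each cell $C$ with $\mu_k(C)>0$, make $N_k(C)$ draws. Each draw picks a point with law $\mu_k(\cdot\mid C)$ and moves it by one transition of the killed chain. All draws are conditionally independent. Each result other than $\Delta$ becomes an atom of $\mu_{k+1}$ with weight $\mu_k(C)/N_k(C)$.

The estimate is $\hat p=\mu_n(1)$. The integers $N_k(C)$ may be measurable functions of $(\mu_0,\dots,\mu_k)$. If they are deterministic, the scheme is called *static*.

One cell with $N$ particles gives the classical algorithm, denoted by $S_N$. The cells $D_k\times\{j\}$ with $N^j$ particles give sampling per mode. The estimate $\hat p$ is then the quantity $\gamma^N_{n+1}(1)$ of [16].

Write $C_k(y)$ for the cell containing $y$, and set

$$
N_k(y)=N_k(C_k(y)),\qquad w_k(y)=\frac{\mu_k(C_k(y))}{N_k(y)}.
$$

Let $\mathcal F_k=\sigma(\mu_0,\dots,\mu_k)$. Since $\mathbb E[\mu_{k+1}\mid\mathcal F_k]=\mu_kQ_{k+1}$, we have $\mathbb E\mu_k=\nu_k$, and

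$$
\Lambda_k=\mu_k(u_k)/p
$$

is a nonnegative martingale with $\Lambda_0=1$ and $\Lambda_n=\hat p/p$.

Total mass never increases. So if all allocations are at least $N$, all weights are at most $1/N$. For $0\le f\le1$, it follows that

$$
\operatorname{var}(\mu_{k+1}(f)\mid\mathcal F_k)\le\frac{\mu_k(Q_{k+1}f)}N,
\qquad
\operatorname{var}(\mu_k(f))\le\frac{k\,\nu_k(f)}N.\tag{2.1}
$$

The second bound is obtained by summing the first along the martingale $l\mapsto\mu_l(Q_{l+1}\cdots Q_kf)$.

**Definition 2.1** Let $S$ be static and let $r\ge1$. A scheme $S'$ is *$r$ times finer* than $S$ if, for all $k<n$, all histories $(\mu_0,\dots,\mu_k)$ and all $y\in E_k$,

$$
\frac{\mu_k(C'_k(y))}{N'_k(y)}\le\frac1r\,\frac{\mu_k(C_k(y))}{N_k(y)}.\tag{2.2}
$$

For $N'\ge N$, each of the following schemes is $N'/N$ times finer than $S_N$:

* **(F1)** sampling per mode with at least $N'$ particles in each mode;
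* **(F2)** sampling per mode with $\lceil N'\omega_k^j\rceil$ particles in each occupied mode $j$, where $\omega_k^j=\mu_k(D_k\times\{j\})/\mu_k(1)$;
* **(F3)** the classical algorithm $S_{N'}$.

Scheme (F2) uses at most $N'+M$ particles and implements the proportional rule suggested in [16, Remark 3.8]. Condition (2.2) also holds, with $r=1$, when the cells of a static scheme are subdivided and each piece keeps the allocation of the original cell.

### 2.3 Error criterion

Introduce the convex function

$$
\varphi(v)=\frac{(v-1)^2}{v+1}=v-3+\frac4{1+v},\qquad v\ge0.
$$

The error of a scheme is

$$
\mathcal E(S)=\mathbb E\varphi(\Lambda_n)=2-4\,\mathbb E\left[\frac{\Lambda_n}{1+\Lambda_n}\right].\tag{2.3}
$$

From the definition and the Cauchy–Schwarz inequality,

$$
\tfrac12\big(\mathbb E|\Lambda_n-1|\big)^2\le\mathcal E(S)\le\mathbb E|\Lambda_n-1|\le2,
\qquad
\mathbb P(\hat p=0)\le\mathcal E(S)\le\operatorname{var}(\Lambda_n).\tag{2.4}
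$$

Moreover $\mathbb E|\Lambda_n-1|=2\,\mathbb E(1-\Lambda_n)^+$. Thus, along any sequence of models and schemes, $\mathcal E\to0$ is equivalent to consistency.

## 3 Non-asymptotic behaviour

We attach to a static scheme a functional $\ell$ of the successful path. We show that $\ell$ bounds the error of every finer scheme from above, and then that it bounds the error of the scheme itself from below.

### 3.1 Freezing a successful path

Fix a scheme and a path $x=(x_0,\dots,x_n)$. Let $\mathbb P_x$ be the law of the algorithm modified as follows: at each step $k$, the result of the first draw in $C_k(x_k)$ is replaced by $x_{k+1}$. For $\pi$-almost every $x$, these cells all have positive mass. Under $\mathbb P_x$, the law of $\mu_{0:k}=(\mu_0,\dots,\mu_k)$ depends only on $x_0,\dots,x_k$.

Let $\widehat{\mathbb P}$ be the joint law $\pi(dx)\,\mathbb P_x$ of the path and the modified system. The next lemma is the usual size-biasing identity [1, 18], written for schemes with cells.

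**Lemma 3.1** *For any scheme, any $k\le n$ and any measurable $G\ge0$,*

$$
\mathbb E\int\mu_k(dy)\,G(\mu_{0:k},y)=\int\Gamma_k(dx)\,\mathbb E_xG(\mu_{0:k},x_k).\tag{3.1}
$$

*In particular, $\widehat{\mathbb P}$ has density $\Lambda_k$ with respect to $\mathbb P$ on $\mathcal F_k$.*

**Proof.** The case $k=0$ is immediate. Condition on $\mathcal F_k$. The draws in a cell $C$ are exchangeable, and their weights before killing add up to $\mu_k(C)$. Their expected contribution to $\int\mu_{k+1}(dz)\,G(\mu_{0:k+1},z)$ is therefore

$$
\int_C\mu_k(dy)\int Q_{k+1}(y,dz)\,
\mathbb E\big[G(\mu_{0:k+1},z)\,\big|\,\mathcal F_k,\ \text{the first draw in $C$ gives }z\big].
$$

Summing over the cells and applying (3.1) at rank $k$ gives (3.1) at rank $k+1$. For the last assertion, take $G(\mu_{0:k},y)=F(\mu_{0:k})u_k(y)/p$. ∎

Directly from the construction,

$$
\mathbb E_x[\mu_{k+1}\mid\mathcal F_k]
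=\mu_kQ_{k+1}-\frac{(1_{C_k(x_k)}\mu_k)Q_{k+1}}{N_k(x_k)}+w_k(x_k)\,\delta_{x_{k+1}}.\tag{3.2}
$$

For the rest of Section 3, $S$ is a static scheme with smallest allocation $N$, and

$$
\kappa=\frac{n^2}{N^2p}.
$$

Dropping the negative term in (3.2) leads to the deterministic measures

$$
\bar\nu_0=\nu_0,\qquad
\bar\nu_{k+1}=\bar\nu_kQ_{k+1}+\frac{a_k}{N_k(x_k)}\,\delta_{x_{k+1}},
\qquad a_k=\bar\nu_k(C_k(x_k)).
$$

Define

$$
c_k=\frac{u_{k+1}(x_{k+1})}{pN_k(x_k)}\le\frac1{pN},
\qquad
\ell(x)=\sum_{k=0}^{n-1}c_ka_k.
$$

Then

$$
\bar\nu_{k+1}(u_{k+1})=\bar\nu_k(u_k)+p\,c_ka_k,
\qquad\text{hence}\qquad
\bar\nu_n(1)=p(1+\ell).\tag{3.3}
$$

The negative term in (3.2) is at most $N^{-1}\mu_kQ_{k+1}$ in absolute value. Induction therefore gives, for the scheme $S$, the inequalities between measures

$$
(1-1/N)^k\,\bar\nu_k\le\mathbb E_x\mu_k\le\bar\nu_k.\tag{3.4}
$$

### 3.2 Upper estimate

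**Proposition 3.2** *If $S'$ is $r$ times finer than $S$, then $\mathbb E_x\Lambda'_n\le1+\ell(x)/r$ and*

$$
\mathcal E(S')\le\int\frac{2\ell}{2r+\ell}\,d\pi.\tag{3.5}
$$

**Proof.** Apply (3.2) to $S'$ and use (2.2):

$$
\mathbb E_x[\mu'_{k+1}\mid\mathcal F'_k]\le\mu'_kQ_{k+1}+\frac{\mu'_k(C_k(x_k))}{rN_k(x_k)}\,\delta_{x_{k+1}}.
$$

The right-hand side is linear in $\mu'_k$ with deterministic coefficients. Since $r\ge1$, induction gives $\mathbb E_x\mu'_k\le\bar\nu_k$. Integrating $u_{k+1}/p$ now yields $\mathbb E_x\Lambda'_{k+1}\le\mathbb E_x\Lambda'_k+c_ka_k/r$, which proves the first assertion.

By (2.3), Lemma 3.1 and Jensen's inequality,

$$
\mathcal E(S')=2-4\int\mathbb E_x\left[\frac1{1+\Lambda'_n}\right]\pi(dx)
\le2-4\int\frac{d\pi}{2+\ell/r}.
$$

This is (3.5). ∎

### 3.3 Lower estimate

The random counterpart of $\ell$ for the scheme $S$ is

$$
L=\sum_{k=0}^{n-1}L_k,\qquad L_k=c_kW_k,\qquad W_k=\mu_k(C_k(x_k)).
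$$

Thus $L_k$ is the contribution of the frozen particle to $\Lambda_{k+1}$. We first show that $L$ is small whenever $S$ is accurate and $n/N$ is small.

**Lemma 3.3** *We have $\widehat{\mathbb E}[L\wedge1]\le15\,\mathcal E(S)+72\,n/N$.*

**Proof.** Fix $k$, work conditionally on $\mathcal F_k$ under $\mathbb P$, and put $v=\Lambda_k$. Then $\Lambda_{k+1}=\sum_iY_i$ is a sum of independent nonnegative variables, one for each draw. A draw in the cell $C$ has mean

$$
y_i=\frac{\mu_k(1_Cu_k)}{pN_k(C)}\le\frac vN.
$$

Hence $\sum_iy_i=v$ and $\sum_iy_i^2\le v^2/N$.

For $t\ge0$, each number $\mathbb Ee^{-t(Y_i-y_i)}$ is at least one. Their product therefore satisfies

$$
\mathbb Ee^{-t(\Lambda_{k+1}-v)}-1\ge\sum_i\big(\mathbb Ee^{-t(Y_i-y_i)}-1\big).
$$

Multiply by $e^{-t(1+v)}$ and integrate over $t\ge0$. Since $Y_i-y_i$ is centred, we obtain

$$
\begin{aligned}
\mathbb E\frac1{1+\Lambda_{k+1}}-\frac1{1+v}
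&\ge\sum_i\left(\mathbb E\frac1{1+v+Y_i-y_i}-\frac1{1+v}\right)\\
&=\frac1{(1+v)^2}\sum_i\mathbb E\frac{(Y_i-y_i)^2}{1+v+Y_i-y_i}.
\end{aligned}
$$

The last denominator lies between $1$ and $1+v+Y_i$. So the last fraction is at least $Y_i^2/(1+v+Y_i)-2y_iY_i$. Using also $Y/(3+Y)\ge(Y\wedge1)/4$, we get

$$
\mathbb E[\varphi(\Lambda_{k+1})\mid\mathcal F_k]-\varphi(\Lambda_k)
\ge\frac19\,1_{\{\Lambda_k\le2\}}\sum_i\mathbb E[Y_i(Y_i\wedge1)\mid\mathcal F_k]-\frac8N.\tag{3.6}
$$

The sum in (3.6) equals

$$
\int\mu_k(dy)\int Q_{k+1}(y,dz)\,\frac{u_{k+1}(z)}p\left(\frac{w_k(y)u_{k+1}(z)}p\wedge1\right).
$$

Take expectations in (3.6), apply (3.1) and sum over $k$. Since $\varphi(\Lambda_0)=0$,

$$
\widehat{\mathbb E}\sum_{k=0}^{n-1}1_{\{\Lambda_k\le2\}}(L_k\wedge1)\le9\,\mathcal E(S)+\frac{72n}N.\tag{3.7}
$$

Let $\tau$ be the first $k$ with $\Lambda_k>2$. We have $v\le6\varphi(v)$ for $v\ge2$, and $\varphi(\Lambda_k)$ is a nonnegative submartingale. Hence

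$$
\widehat{\mathbb P}(\tau\le n)=\mathbb E[\Lambda_\tau;\tau\le n]\le6\,\mathbb E\varphi(\Lambda_{\tau\wedge n})\le6\,\mathcal E(S).
$$

On $\{\tau>n\}$, the sum in (3.7) is at least $L\wedge1$. Adding the two bounds finishes the proof. ∎

It remains to pass from $L$ to $\ell$. A typical run may miss the trajectories responsible for the mean of $W_k$, so $L$ can be much smaller than $\ell$. The next lemma limits this effect in terms of $\kappa$.

**Lemma 3.4** *If $N\ge2n$, then*

$$
\mathbb E_x[L\wedge1]\ge\frac{\ell(x)}{4\,(1+3\kappa+2\ell(x))}.
$$

**Proof.** Fix $k<n$. For $l\le k$, put

$$
f_l=Q_{l+1}\cdots Q_k1_{C_k(x_k)},\qquad U_l=\mu_l(f_l).
$$

Then $0\le f_l\le1$ and $U_k=W_k$. By (3.4) and the inequality $\bar\nu_{l+1}\ge\bar\nu_lQ_{l+1}$,

$$
\mathbb E_xU_l\le\bar\nu_l(f_l)\le a_k.
$$

For $l<k$, let $V_l=\mathbb E_x[U_{l+1}\mid\mathcal F_l]$. Formula (3.2) gives $0\le V_l\le U_l+1/N$, and therefore

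$$
V_l^2\le U_l^2+(U_l+V_l)/N.
$$

Freezing a draw removes one term from the conditional variance. So, as in (2.1), the conditional variance of $U_{l+1}$ under $\mathbb P_x$ is at most $U_l/N$. It follows that $\mathbb E_xU_{l+1}^2\le\mathbb E_xU_l^2+3a_k/N$. Since $U_0\le a_k$ is deterministic,

$$
\mathbb E_xW_k^2\le a_k^2+3ka_k/N.
$$

The Minkowski and Cauchy–Schwarz inequalities, together with $c_k\le1/(pN)$, give

$$
(\mathbb E_xL^2)^{1/2}
\le\ell+\sum_kc_k\Big(\frac{3ka_k}N\Big)^{1/2}
\le\ell+\Big(\ell\sum_k\frac{3kc_k}N\Big)^{1/2}
\le\ell+\Big(\frac{3\kappa\ell}2\Big)^{1/2}.
$$

Thus $\mathbb E_xL^2\le2\ell^2+3\kappa\ell$. Also $\ell/2\le\mathbb E_xL\le\ell$, by (3.4) and $N\ge2n$. We may assume $\ell>0$. A last use of the Cauchy–Schwarz inequality yields

$$
\mathbb E_x[L\wedge1]\ge\mathbb E_x\frac L{1+L}
\ge\frac{(\mathbb E_xL)^2}{\mathbb E_x[L+L^2]}
\ge\frac{\ell^2/4}{\ell+2\ell^2+3\kappa\ell}.\qquad∎
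$$

### 3.4 Comparison theorem

**Theorem 3.5** *Let $S$ be a static scheme with smallest allocation $N$, and let $S'$ be $r$ times finer than $S$. For every model with $n$ levels and probability $p>0$,*

$$
\mathcal E(S')\le240\left(1+\frac{n^2}{rN^2p}\right)\left(\mathcal E(S)+\frac{5n}N\right).\tag{3.8}
$$

*In particular, (1.1) holds for each of the schemes (F1), (F2) and (F3).*

**Proof.** If $N<2n$, the right-hand side exceeds $2$ and (2.4) applies. Otherwise, observe that for $r\ge1$ and $\ell\ge0$,

$$
\frac{2\ell}{2r+\ell}\le4\Big(1+\frac\kappa r\Big)\frac{\ell}{1+3\kappa+2\ell}.
$$

Proposition 3.2, Lemma 3.4 and Lemma 3.3 then give

$$
\mathcal E(S')\le16\Big(1+\frac\kappa r\Big)\widehat{\mathbb E}[L\wedge1]
\le16\Big(1+\frac\kappa r\Big)\Big(15\,\mathcal E(S)+\frac{72n}N\Big).\qquad∎
$$

**Remark 3.6** Second moments can be compared without any factor depending on $p$. By Lemma 3.1, $\mathbb E\Lambda_n^2=\widehat{\mathbb E}\Lambda_n$. For $S$ this is at least $(1-1/N)^n\int(1+\ell)\,d\pi$, by (3.3) and (3.4). For $S'$ it is at most $\int(1+\ell)\,d\pi$, by Proposition 3.2. Thus, for $N\ge2$,

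$$
\mathbb E[(\hat p')^2]\le(1-1/N)^{-n}\,\mathbb E[\hat p^2].\tag{3.9}
$$

## 4 Sharpness and extinction

### 4.1 A light mode that is better forgotten

In Sections 4.1 and 4.2 we assume that

$$
n\ge4,\qquad e^{-n}\le p\le\tfrac12.\tag{4.1}
$$

The letters $c$ and $C$ denote positive universal constants. Given $0<\alpha\le1/2$, set

$$
m=\Big\lfloor\frac{n-1}3\Big\rfloor\ge\frac n6,
\qquad
q=\Big(\frac p{1-\alpha}\Big)^{1/m}\in[e^{-6},1].
$$

Let $\psi$ be a smooth probability density supported in $(1/4,3/4)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[1/2,\infty)$. We take $d=M=2$, write $x=(x^1,x^2)$, and define

$$
b(x,1)=(1,0),\qquad b(x,2)=(\chi(x^2),0),\qquad\sigma=0,
$$

$$
\lambda_{12}(x)=(1-\chi(x^2))\log\frac1q\sum_{k=m}^{2m-1}\psi(x^1-k),
\qquad
\lambda_{21}(x)=\chi(x^2)\log\frac1\alpha\;\psi(x^1-2m).
$$

Noise is added in Proposition 4.5. The regions do not depend on time. They are $\{x^1\ge k\}$ for $k<n$, and $\{x^1\ge n,\ x^2\ge0\}$ for $k=n$. The final time is $T=n+1$.

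There are two kinds of trajectory.

* A *good* trajectory starts at $(0,1)$ in mode 1, with probability $1-\alpha$. In each of the steps $m,\dots,2m-1$ it survives with probability $q$. Otherwise it switches to mode 2 and stops for ever. It passes all other steps surely.
* A *decoy* starts at $(0,-1)$ in mode 2, with probability $\alpha$. It passes every step except the last, which it fails. During step $2m$ it switches to mode 1 with probability $1-\alpha$.

The rare event has probability $(1-\alpha)q^m=p$.

We need a quantitative form of the familiar loss of ancestors in the Wright–Fisher model [14].

**Lemma 4.1** *A population contains a given type with frequency $f$. It undergoes $t\ge1$ successive neutral multinomial resamplings. Their sizes lie between $1$ and $N$ and may depend on the past. Then the type survives with probability at most $f(1+3N/t)$.*

**Proof.** Suppose first that all sizes equal $N$. Let $K_t$ be the number of members of generation $1$ with descendants in generation $t$. The survival probability is

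$$
h_t(f)=1-\mathbb E(1-f)^{K_t}\le f\,\mathbb EK_t.
$$

By the Bonferroni inequalities, the mean number of distinct parents of $K\le N$ individuals is

$$
N\big(1-(1-1/N)^K\big)\le K-\frac1N\binom K2+\frac1{N^2}\binom K3\le K-\frac{(K-1)^2}{3N}.
$$

By Jensen's inequality, $e_t=\mathbb EK_t-1$ satisfies $e_{t+1}\le e_t-e_t^2/(3N)$. As long as these numbers are positive, $1/e_{t+1}\ge1/e_t+1/(3N)$. Since $e_1<N$, we obtain $e_t\le3N/t$.

For variable sizes, note that all the functions $h_t$, including $h_0=1_{(0,1]}$, are concave. The average of $N$ draws is the conditional expectation, given their sum, of the average of the first $N''\le N$ of them. Jensen's inequality thus gives

$$
\mathbb E\,h_{t-1}\big(\mathrm{Bin}(N'',f)/N''\big)\le h_t(f).
$$

By induction on $t$, the survival probability is still at most $h_t(f)$. ∎

For $t=m$ and $N\ge n$, this bound is at most $19fN/n$.

**Proposition 4.2** *In the model above, the following hold for all $N,N'\ge n$.*

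*(a) The classical algorithm satisfies*

$$
\mathcal E(S_N)\le C\left(\frac nN+\min\Big\{\frac{\alpha N}n,\frac{n\alpha}{Np}\Big\}\right).
$$

*(b) Sampling per mode, with any static or adaptive allocation giving mode 1 at most $N'$ particles, satisfies*

$$
\mathbb P(\hat p>0)\le2\alpha+\frac{38N'p}{n\alpha}.
$$

*(c) The classical algorithm $S_{N'}$ satisfies*

$$
\mathbb P(\hat p>0)\le\frac{4n}{N'\alpha}+\frac{38N'p}{n\alpha}.
$$

**Proof.** (a) Since $\mathcal E\le2$, we may suppose that $N\ge e^6n$. Then

$$
\Big(1+\frac1{qN}\Big)^n\le1+\frac{2e^6n}N\le3.\tag{4.2}
$$

The first $m$ steps are neutral resamplings. By Lemma 4.1, the event $H$ that $\mu_m$ contains no decoy has probability at least $1-19\alpha N/n$.

Given $H$, we have $\Lambda_n=V/(1-\alpha)\ge V$, where $V$ is a product of $m$ independent variables with law $\mathrm{Bin}(N,q)/(Nq)$. It has mean one, and its variance is at most $2e^6n/N$ by (4.2). Since $v/(1+v)$ is nonnegative and increasing, (2.3) gives

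$$
\mathcal E(S_N)\le2-\mathbb P(H)\big(2-\mathbb E\varphi(V)\big)\le\frac{38\alpha N}n+\frac{2e^6n}N.
$$

For the other bound, note that $\pi$ is concentrated on the successful good path $x$. For $k<n$, the measure $\bar\nu_k$ gives mass $\alpha$ to the decoys and mass $a_k-\alpha$ to $x_k$. So

$$
z_k:=\bar\nu_k(u_k)/p=(a_k-\alpha)u_k(x_k)/p.
$$

Since $u_{k+1}(x_{k+1})\le\min\{1,u_k(x_k)/q\}$, formula (3.3) yields

$$
z_{k+1}\le\Big(1+\frac1{qN}\Big)z_k+\frac\alpha{Np},\qquad z_0=1.
$$

Proposition 3.2, applied with $S'=S=S_N$, and (4.2) now give

$$
\mathcal E(S_N)\le\ell=z_n-1\le\frac{2e^6n}N+\frac{3n\alpha}{Np}.
$$

(b) Up to level $2m$, mode 2 contains only decoys and has mass exactly $\alpha$. The expected mass left in mode 2 at level $2m+1$ is $\alpha^2$. By Markov's inequality, with probability at least $1-2\alpha$, the decoys in mode 1 then have mass at least $\alpha/2$.

Let $g$ be the good mass at level $2m+1$, so that $\mathbb Eg=p$. On the event just described, the good frequency within mode 1 is at most $2g/\alpha$. No further switches occur, and the selections at steps $2m+1,\dots,3m$ are $m$ neutral resamplings of mode 1. The estimate is positive only if the good type survives them. Lemma 4.1 gives the claim.

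(c) By (2.1), the total decoy mass at level $2m+1$ has mean $\alpha$ and variance at most $n\alpha/N'$. By Chebyshev's inequality, it is below $\alpha/2$ with probability at most $4n/(N'\alpha)$. We conclude as in (b), with the whole population in place of mode 1. ∎

### 4.2 The threshold

**Theorem 4.3** *Assume (4.1) and let $N'\ge n$.*

*(a) Let $n\le N\le N'$, and suppose that $K=n^2/(NN'p)\ge1216$. There is a model with two modes, $n$ levels and probability $p$ in which sampling per mode with $N'$ particles per mode, denoted by $S'$, satisfies*

$$
\mathcal E(S')\ge c\,\min\Big\{K,\frac Nn\Big\}\Big(\mathcal E(S_N)+\frac nN\Big).
$$

*(b) Suppose that $s=N'\sqrt p/n\le1/2$. There is a model with two modes, $n$ levels and probability $p$ such that*

$$
\mathcal E(S_N)\le C\Big(\frac nN+\sqrt s\Big)\qquad\text{for every }N\ge n,
$$

*whereas $\mathbb P(\hat p>0)\le40\sqrt s$ for sampling per mode with any allocation giving mode 1 at most $N'$ particles.*

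**Proof.** (a) Take $\alpha=152N'p/n=152n/(NK)\le1/8$. Proposition 4.2(b) and (2.4) give $\mathcal E(S')\ge\mathbb P(\hat p=0)\ge1/2$. Proposition 4.2(a) gives $\mathcal E(S_N)+n/N\le C(n/N+1/K)$.

(b) Take $\alpha=\sqrt{sp}\le1/2$. The minimum in Proposition 4.2(a) is at most the geometric mean of its two terms, which is $\alpha/\sqrt p=\sqrt s$. The bound in Proposition 4.2(b) equals $2\sqrt{sp}+38\sqrt s$. ∎

Since $\mathcal E\le2$, the ratio $\mathcal E(S')/(\mathcal E(S_N)+n/N)$ never exceeds $2N/n$. In the range of part (a), Theorems 3.5 and 4.3 therefore determine its supremum over all models up to universal constants. That supremum is of order $\min\{n^2/(NN'p),\,N/n\}$.

**Corollary 4.4** *Let $(n,p,N,N')$ vary along a sequence with $N'\ge N$ and $N/n\to\infty$.*

*(i) Suppose that $\liminf NN'p/n^2>0$. For every sequence of models with these parameters, consistency of $S_N$ implies consistency of (F1), (F2) and (F3).*

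*(ii) Suppose that $NN'p/n^2\to0$ and that (4.1) holds. There is a sequence of models with two modes and these parameters for which $S_N$ is consistent, while (F2) and sampling per mode with $N'$ particles per mode both return zero with probability tending to one. If moreover $N'/N\to\infty$, the models can be chosen so that $S_{N'}$ also returns zero with probability tending to one.*

**Proof.** Part (i) follows from Theorem 3.5. For (ii), put $\gamma=NN'p/n^2$ and $\alpha=\eta n/N$, with $\eta\to0$. The three bounds in Proposition 4.2 are at most

$$
C\Big(\frac nN+\eta\Big),\qquad2\alpha+\frac{38\gamma}\eta,\qquad\frac{4N}{N'\eta}+\frac{38\gamma}\eta.
$$

Take $\eta=\sqrt\gamma$ for the first assertion, and $\eta=\max\{\gamma,N/N'\}^{1/2}$ for the second. ∎

The last assertion shows that the same threshold governs a second question: whether an unbounded increase in the number of particles can destroy the consistency of the classical algorithm.

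The degeneracy of our model plays no role in these failures.

**Proposition 4.5** *Fix $n,p,\alpha$ and replace $\sigma=0$ by $\sigma=\varepsilon I$. Consider the classical algorithm, or sampling per mode with a static or proportional allocation. As $\varepsilon\to0$, the law of $\hat p$ converges in total variation to its law for $\varepsilon=0$. Moreover, the rare event probability $p_\varepsilon$ tends to $p$, and $\mathcal E(S_N)$ converges uniformly in $N$.*

**Proof.** The rates are bounded. Construct the switches for all $\varepsilon$ by thinning one Poisson process with uniform marks. Let $\varepsilon\to0$, and let the starting state tend to an entrance state of the noiseless model at some level $k<n$. Apply Gronwall's lemma between successive Poisson times and use the continuity of the rates. Almost surely, on a bounded time interval, the switching decisions eventually coincide and the continuous components converge uniformly.

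A noiseless trajectory either enters the next region transversally at time $k+1<T$, or stays at a positive distance from it. Hence the next entrance state converges in law, with $\Delta$ regarded as an isolated point. By induction on $k$, the finite configuration of particles, modes and weights converges in law.

The weights take values in a finite set which does not depend on $\varepsilon$. So the law of $\hat p$ converges in total variation, and $p_\varepsilon=\mathbb E\hat p\to p$. This gives convergence of $\mathcal E(S_N)$ for each $N$. Uniformity follows from the bound $\mathcal E(S_N)\le n/(Np_\varepsilon)$, given by (2.1) and (2.4). ∎

By choosing $\varepsilon$ small enough along the sequence, Corollary 4.4(ii) holds for uniformly elliptic models with smooth bounded coefficients and rare event probability $p(1+o(1))$. The same applies to Theorem 4.3(b) as $s\to0$, for any given static or proportional allocation and with larger constants.

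**Remark 4.6** Take $N'=N$ in Corollary 4.4(ii). Since $\mathbb E\Lambda_n^2\ge1/\mathbb P(\hat p>0)$, the relative variance of sampling per mode tends to infinity. By (3.9), so does that of the classical algorithm, and its second moment is asymptotically at least as large. Yet only the classical algorithm is consistent.

### 4.3 Extinction probability

In the setting of Corollary 4.4(ii) with $N'=N$, consider a classical system of $N$ particles all started in mode 1. It contains no decoy, so it dies with probability at most $m(1-q)^N\le n\exp(-e^{-6}N)\to0$. Sampling per mode dies with probability tending to one. The ordering of extinction times invoked before Theorem 3.5 of [16] therefore fails in general.

The exponential bound deduced from that ordering is nevertheless correct. A standard branching-process computation proves it with explicit constants.

**Proposition 4.7** *For every model and every scheme whose allocations are all at least $N$,*

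$$
\mathbb P(\hat p=0)\le e^{-Np/n}.
$$

**Proof.** Put $R_k=N\mu_k(u_k)$. Given $\mathcal F_k$, the variable $R_{k+1}$ is a sum of independent variables in $[0,1]$ whose means add up to $R_k$. For $y\in[0,1]$ and $t\ge0$,

$$
e^{-ty}\le1-(1-e^{-t})y\le1-\frac{ty}{1+t}.
$$

Hence $\mathbb E[e^{-tR_{k+1}}\mid\mathcal F_k]\le\exp(-tR_k/(1+t))$. Iterating gives $\mathbb Ee^{-tN\hat p}\le\exp(-Npt/(1+nt))$. Let $t\to\infty$. ∎

## 5 Conclusion

When $N/n\to\infty$, sampling per mode with $N$ particles per mode inherits the consistency of the classical algorithm as soon as $N$ is at least of order $n/\sqrt p$, whatever the model and the number of modes. Under (4.1), no smaller order suffices. Below this threshold, the classical algorithm may owe its accuracy to the loss of a light mode, and a comparison of variances does not reveal this.

Our examples are worst cases, in which the importance function does not distinguish decoys from useful trajectories. It would be useful to know which conditions on the dynamics within a mode lower the threshold. We have not determined whether the additive term $n/N$ can be removed from (3.8), nor the exact threshold when $p<e^{-n}$. Finally, the lower estimate uses the independence of the draws, so residual and systematic resampling would require another argument.
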